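# The Exact Outlier Tolerance of the Subspace-Constrained Tyler's Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many arbitrary outliers the subspace-constrained Tyler's estimator (STE) withstands when nothing is assumed about its initialization. For every set of inliers spanning a $d$-dimensional subspace of $\mathbb R^D$, we give an exact combinatorial threshold. Below it, STE converges linearly to the subspace for all outlier positions and all initializations. At or above it, the largest principal angle can remain $\pi/2$ forever. For inliers in general position and shrinkage parameter $\gamma$, the threshold is the outlier fraction $\gamma/(\gamma d+D-d)$. Up to $d-1$ points from this threshold, we prove an explicit error bound for noisy inliers that holds at every iteration. Above the threshold, STE fails on open sets of datasets, including datasets that Tyler's M-estimator recovers. Finally, inflating the trailing eigenvalues instead of shrinking them raises the tolerated fraction to $1/(d+1)$ in every ambient dimension.

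## 1. Introduction

In robust subspace recovery (RSR), some of the data points lie on or near an unknown $d$-dimensional subspace $L_*\subset\mathbb R^D$, and the task is to find $L_*$ despite the remaining points. Tyler's M-estimator (TME) [12, 15] does this by repeatedly reweighting a full scatter matrix. The subspace-constrained Tyler's estimator (STE) of Yu, Zhang and Lerman [14] keeps only the $d$ leading eigenvalues and replaces the others by $\gamma$ times their mean. Its iterations are cheaper, and it performs well in fundamental matrix estimation. Lerman and Zhang [7] proved that a well-initialized STE can recover $L_*$ with more outliers than TME allows.

We ask what this modification costs in the worst case. Fix the inliers, and let an adversary choose both the outliers and the initialization. How many outliers does the adversary need in order to defeat STE? The update is neither affine equivariant nor continuous, so one might expect the answer to depend on the conditioning of the inliers. We show that it depends on the inliers only through their linear dependencies, and we compute it exactly.

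### 1.1 Previous Relevant Theories

For $n_1$ inliers and $n_0$ outliers, existing results are stated through the dimension-scaled signal-to-noise ratio
$$\delta_{\mathrm S}=\frac{n_1/d}{n_0/(D-d)}.$$
Hardt and Moitra [5] proved that RSR is Small Set Expansion hard when $\delta_{\mathrm S}<1$. On the other side of this boundary, Zhang's guarantee for TME [15] was recently sharpened as follows.

**Theorem 1.1** ([8, Theorem 4]). *Suppose that the inliers lie on $L_*$, that $\delta_{\mathrm S}\ge1$, and that $L_*$ is the unique maximizer of $|\mathcal X\cap L|/\dim L$ among nonzero proper subspaces. Then trace-normalized TME converges, from any positive definite initialization, to a matrix with range $L_*$.*

The corresponding theory for STE is local. By [7, Theorem 3.1], STE converges linearly if $\delta_{\mathrm S}>\gamma$, the inliers have a nonsingular TME within $L_*$, and the initialization is accurate enough. The required accuracy depends on alignment statistics of the outliers, which cannot be bounded in terms of their number. For noise of level $\epsilon$, [7, Theorem 3.5] gives an $O(\epsilon)$ error at one particular iteration and leaves the later iterates open.

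Guarantees against arbitrary outliers for other RSR methods are developed and compared in [10]. For the deterministic algorithms there, $n_1/n_0$ must be of order $d$, with constants depending on the conditioning or incoherence of the inliers. A randomized RANSAC variant tolerates somewhat more outliers but is sensitive to noise. Convergence from any initialization is proved in [6] for a reweighted least squares method, under sufficient conditions on the geometry of noiseless data. For unconstrained scatter estimators, breakdown caused by contamination near a proper subspace is classical [3, 13].

### 1.2 Contributions

Theorem 3.1 gives a necessary and sufficient condition for STE to recover $L_*$ for all outliers and all initializations. It applies to every spanning inlier set and settles the case of equality. To our knowledge, no guarantee of this kind was available for STE.

Theorem 3.3 treats noisy inliers. It bounds the error of every iterate by a geometrically decaying term plus $O(\epsilon)$, uniformly over the outliers. In its range of outlier fractions, this answers the question in [7] about later iterates.

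Theorem 3.4 shows that failure above the threshold survives perturbation of the data. For $d\ge2$, it occurs even with the default initialization.

Theorems 3.1 and 3.3 also cover $1\le\gamma\le D-d$. The endpoint $\gamma=D-d$ yields a method with the iteration cost of STE that converges globally whenever $n_1/n_0>d$ and the inliers are in general position.

### 1.3 Inlier–Outlier Models and Notation

The dataset $\mathcal X=\mathcal X_{\rm in}\cup\mathcal X_{\rm out}$ is a multiset of $N=n_1+n_0$ nonzero vectors. We assume $1\le d<D$, $n_0\ge1$ and $\dim\operatorname{span}\mathcal X>d$.

In the *noiseless model*, the inliers span $L_*$ and the outliers are arbitrary points outside $L_*$. The inliers are in *general position* if every $d$ of them are linearly independent. In the *noisy model*, each inlier satisfies $\|P_{L_*^\perp}x\|\le\epsilon\|P_{L_*}x\|$, where $0\le\epsilon\le1$, and the outliers are unrestricted.

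We write $P_L$ for the orthogonal projector onto $L$, $\angle$ for the largest principal angle, and $\preceq$ for the Loewner order. Eigenvalues are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 1.4 Structure of the Rest of the Paper

Section 2 recalls the algorithm. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes. One auxiliary lemma is proved in Appendix A.

## 2. Brief Review of the STE Algorithm

Fix $0<\gamma\le D-d$ and set
$$\rho=\frac{D-d}{\gamma}\ge1.$$
Starting from a positive definite $\Sigma^{(0)}$, STE forms the weights and the weighted scatter matrix
$$w_k(x)=\frac1{x^\top(\Sigma^{(k)})^{-1}x},\qquad Z^{(k+1)}=\sum_{x\in\mathcal X}w_k(x)\,xx^\top=\sum_{i=1}^Dz_iu_iu_i^\top,$$
where $z_1\ge\dots\ge z_D$ and the $u_i$ are orthonormal. It then sets
$$s_{k+1}=\frac1\rho\sum_{i>d}z_i,\qquad \Sigma^{(k+1)}=\sum_{i\le d}\max(z_i,s_{k+1})\,u_iu_i^\top+s_{k+1}\sum_{i>d}u_iu_i^\top,\tag{1}$$
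and reports $L^{(k+1)}=\operatorname{span}(u_1,\dots,u_d)$.

For $\gamma\le1$, the maximum in (1) equals $z_i$, and this is the algorithm of [14, 7]. We insert the maximum only to extend the range of $\gamma$.

Since $\mathcal X$ spans more than $d$ dimensions, $s_k>0$ and all iterates are positive definite. Trace normalization and rescaling of individual points do not change $L^{(k)}$. Our results hold for every choice of eigenvectors when eigenvalues coincide. We write $\kappa=\sigma_1(\Sigma^{(0)})/\sigma_D(\Sigma^{(0)})$. The default initialization is $\Sigma^{(0)}=I$.

## 3. Statement and Discussion of the Global Theory

### 3.1 A Key Quantity for the Inliers

**The tolerance $\beta_\rho$:** For a finite multiset $\mathcal Y$ of nonzero vectors with span $E$, define
$$\beta_\rho(\mathcal Y)=\min_{V\subsetneq E}\ \frac{|\mathcal Y\setminus V|}{\rho-1+\dim E-\dim V},\tag{2}$$
where $V$ ranges over proper linear subspaces, including $\{0\}$. This number is invariant under invertible linear maps.

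**Intuition behind $\beta_\rho$:** Suppose that all outliers lie on one line orthogonal to $L_*$, and that this line is among the leading eigendirections. Its eigenvalue is then multiplied by $n_0$ at each step. Only $d-1$ leading directions remain for the inliers. The last inlier eigenvalue is averaged with $D-d-1$ zeros and multiplied by $\gamma$, which divides it by $\rho$. We will show that $\beta_\rho$ is the slowest possible exponential growth rate of this eigenvalue, and that no other placement of the outliers lowers the threshold.

**Examples of calculating $\beta_\rho$:**

- For inliers in general position, $\beta_\rho=\min_{0\le j<d}(n_1-j)/(\rho-1+d-j)$. This equals $n_1/(d+\rho-1)$ when that ratio is at least one, and is less than one otherwise.
- For inliers divided equally among $d$ independent lines, $\beta_\rho=n_1/(d\rho)$.
- For $\rho=1$, the integer $\lfloor\beta_1\rfloor$ is the largest number of disjoint bases of $L_*$ among the inliers, by Edmonds' theorem [4].

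### 3.2 Exact Theory for the Noiseless Case

**Theorem 3.1.** *Let $\mathcal X_{\rm in}$ span $L_*$, let $0<\gamma\le D-d$, and put $\beta=\beta_\rho(\mathcal X_{\rm in})$.*

*(a) If $n_0<b<\beta$, there is a constant $C=C(\mathcal X_{\rm in},\rho,b)$ such that, for every set of $n_0$ outliers and every positive definite initialization,*
$$\sin^2\angle(L^{(k)},L_*)\le C\kappa\,(n_0/b)^k,\qquad k\ge1.$$

*(b) If $n_0\ge\beta$, there are $n_0$ outliers and a positive definite initialization for which $\angle(L^{(k)},L_*)=\pi/2$ for all $k\ge1$.*

The first example above gives the following special case.

**Corollary 3.2.** *For inliers in general position, STE converges to $L_*$ for all outlier positions and all initializations if and only if*
$$\frac{n_0}{N}<\frac1{d+\rho}=\frac{\gamma}{\gamma d+D-d}.$$

**The trade-off in $\gamma$:** Denote this fraction by $f_{\rm glob}$. The condition $\delta_{\mathrm S}>\gamma$ of the local theory reads $n_0/N<f_{\rm loc}:=\rho/(d+\rho)$. Therefore
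$$f_{\rm loc}+d\,f_{\rm glob}=1,$$
so decreasing $\gamma$ widens the local range at a fixed cost in the global range. The table compares both fractions with the TME threshold $(D-d)/D$ for generic outliers. Its first two rows correspond to fundamental matrix estimation.

| $d$ | $D$ | $\gamma$ | $f_{\rm glob}$ | TME | $f_{\rm loc}$ |
|---|---|---|---|---|---|
| 8 | 9 | 1/2 | 1/10 | 1/9 | 1/5 |
| 8 | 9 | 1/10 | 1/18 | 1/9 | 5/9 |
| 6 | 306 | 1/2 | 1/606 | 50/51 | 100/101 |

**Removing the dependence on $D$:** For $\gamma=D-d$, the value $s_k$ is the sum of the trailing eigenvalues and $f_{\rm glob}=1/(d+1)$. For inliers divided equally among $d$ lines, this choice tolerates every $n_0<n_1/d$. No method can do better on those inliers, since $L_*$ need not be identifiable when $n_0=n_1/d$ [10, Example 1].

### 3.3 Global Theory for the Noisy Model

For an integer $0\le h<n_1$ and $0<\eta\le1$, call the inliers *$(h,\eta)$-spread* if, for every unit vector $v\in L_*$, at most $h$ of them satisfy $|v^\top x|<\eta\|P_{L_*}x\|$. If their projections onto $L_*$ are in general position, this holds with $h=d-1$ and some $\eta>0$.

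**Theorem 3.3.** *Assume the noisy model with $(h,\eta)$-spread inliers and $0<\gamma\le D-d$. Suppose that*
$$\frac{n_0+h}{N}<\frac1{d+\rho},\qquad\text{equivalently,}\qquad \vartheta:=\frac{(d+\rho-1)(n_0+h)}{n_1-h}<1.$$
*Then, for all outliers, all positive definite initializations and all $k\ge1$,*
$$\sin\angle(L^{(k)},L_*)\le\sqrt{d+\rho}\,\left(\frac{4\sqrt\kappa}{\eta}\,\vartheta^{(k-1)/2}+\frac{18\,\epsilon}{\eta^3\sqrt{1-\vartheta}}\right).\tag{3}$$

By Corollary 3.2, the hypothesis is sharp for inliers in general position, apart from the additive term $h=d-1$. When $\epsilon=0$, both $\eta$ and $\kappa$ enter the iteration count only logarithmically.

### 3.4 Failure on Open Sets of Data

The outliers used for Theorem 3.1(b) all coincide. The next result shows that this degeneracy is not needed.

**Theorem 3.4.** *Let $0<\gamma\le1$, $n_1\ge d$, $n_0>N/(d+\rho)\ge2$ and $\varphi<\pi/2$.*

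*(a) For any inliers in general position, there is a nonempty open set of outlier configurations and initializations on which $\angle(L^{(k)},L_*)\ge\varphi$ for all $k\ge1$.*

*(b) If $d\ge2$, the same conclusion holds with $\Sigma^{(0)}=I$ on a nonempty open set of datasets in $L_*^{n_1}\times(\mathbb R^D\setminus L_*)^{n_0}$.*

If also $\delta_{\mathrm S}\ge1$, then $n_1>d$ and almost every such dataset satisfies the hypotheses of Theorem 1.1. Thus, for $N\ge2(d+\rho)$ and
$$\frac{\gamma}{\gamma d+D-d}<\frac{n_0}N\le\frac{D-d}{D},$$
there are generic datasets on which TME succeeds and STE fails.

## 4. Proofs of the Main Results

### 4.1 Proof of Theorem 3.1

We compare two exponential rates. The block of $\Sigma^{(k)}$ orthogonal to $L_*$ grows by a factor of at most $n_0$ per step. All inlier weights grow at any rate below $\beta$, whatever the outliers do. For the converse, we reduce STE to an iteration inside $L_*$ for which the rate $\beta$ is attained.

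#### 4.1.1 Notation and Definitions

We work mostly with the weights, as is done for TME in [8]. For a step from $\Sigma$ to $\Sigma_+$, denote the old and new weights by $w$ and $w_+$, the weighted scatter matrix by $Z$, and the new trailing eigenvalue by $s_+$. For a $d$-dimensional subspace $L$, put
$$r(x)=\frac{w(x)}{w_+(x)},\qquad t_L(\Sigma)=\|P_{L^\perp}\Sigma P_{L^\perp}\|,\qquad a(\Sigma)=\|P_{L_*}\Sigma^{-1}P_{L_*}\|.$$

For a multiset $\mathcal Y$ and $x\in\mathcal Y$, let
$$B_{\mathcal Y}=\sum_{y\in\mathcal Y}w(y)\,yy^\top,\qquad \ell_{\mathcal Y}(x)=w(x)\,x^\top B_{\mathcal Y}^\dagger x,$$
where $\dagger$ denotes the pseudoinverse. The leverage scores $\ell_{\mathcal Y}(x)$ lie in $[0,1]$, sum to $\dim\operatorname{span}\mathcal Y$, and do not increase when $\mathcal Y$ is enlarged.

Call a weight function on $\mathcal Y$ *quadratic* if $1/w$ is the restriction of a positive definite quadratic form $Q$. If $\mathcal Y$ consists of $n$ unit vectors, let $\mu=\mu(\mathcal Y)>0$ be the least nonzero eigenvalue among the matrices $\sum_{y\in H}yy^\top$ with $\emptyset\ne H\subset\mathcal Y$. A unit vector $x\in\operatorname{span}H$ satisfies $xx^\top\preceq\mu^{-1}\sum_{y\in H}yy^\top$. Hence
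$$Q(x)\le\frac{n}{\mu\min_Hw}.\tag{4}$$

We also use the following inequality for positive semidefinite $p\times p$ matrices [9, Chapter 9]:
$$\operatorname{tr}(AB)\ge\sum_{i=1}^p\sigma_{p+1-i}(A)\,\sigma_i(B).\tag{5}$$

#### 4.1.2 Auxiliary Propositions

The first lemma collects one-step estimates, valid for any dataset. Part (a) also underlies the outlier bounds in [7, Lemma 4.2].

**Lemma 4.1.** *Let $L$ be any $d$-dimensional subspace.*

*(a) For every $x$, we have $w(x)xx^\top\preceq\Sigma$ and $w(x)\operatorname{dist}^2(x,L)\le t_L(\Sigma)$.*

*(b) $t_L(\Sigma_+)\le\sum_{x\in\mathcal X}w(x)\operatorname{dist}^2(x,L)$.*

*(c) $\sum_{x\in\mathcal X}r(x)\le d+\rho$. Moreover, for $S\subset\mathcal Y\subset\mathcal X$,*
$$\sum_{x\in S}r(x)\le\rho-1+\sum_{x\in S}\ell_{\mathcal Y}(x).$$

*(d) If $\Sigma=\Sigma^{(k)}$ with $k\ge1$, then $t_L(\Sigma)\ge s_k$, with equality for $L=L^{(k)}$. In addition,*
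$$\sin^2\angle(L^{(k)},L_*)\le a(\Sigma)\,s_k\qquad\text{and}\qquad r(x)\ge\frac1{2N}.$$

*Proof.* (a) The first claim is the Cauchy–Schwarz inequality. Compressing it to $L^\perp$ gives the second.

(b) Fix a unit vector $v\perp L$. Put $v_i=u_i^\top v$ and $p_i=\|P_{L^\perp}u_i\|^2\in[v_i^2,1]$. Since $\sum_ip_i=D-d$, we may define
$$p:=\sum_{i\le d}p_i=\sum_{i>d}(1-p_i).$$
Let $J=\{i\le d:z_i\ge s_+\}$, $\alpha=\sum_{i\in J}v_i^2\le1$ and $\bar z=\sum_{i>d}z_i$. Then
$$\sum_{i\le d}z_ip_i\ge\sum_{i\in J}z_iv_i^2+z_{d+1}(p-\alpha),\qquad \sum_{i>d}z_ip_i\ge\bar z-z_{d+1}p.$$
We add these inequalities and use $\bar z\ge z_{d+1}$ and $\bar z\ge s_+$ to obtain
$$\sum_xw(x)\operatorname{dist}^2(x,L)=\sum_iz_ip_i\ge\sum_{i\in J}z_iv_i^2+s_+(1-\alpha)=v^\top\Sigma_+v.$$

(c) For each $i$ with $z_i>0$, put $y_i(x)=w(x)(u_i^\top x)^2/z_i$ and $c_i=z_i/(u_i^\top\Sigma_+u_i)$. Then
$$r(x)=\sum_ic_iy_i(x),\qquad\sum_{x\in\mathcal X}y_i(x)=1,\qquad\sum_iy_i(x)=\ell_{\mathcal X}(x).$$
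We have $c_i\le1$ for $i\le d$, and $\sum_{i>d}c_i=\rho$. This proves the first claim and shows that $\sum_i\max(c_i-1,0)\le\rho-1$. The second claim follows from $c_i\le1+\max(c_i-1,0)$ and $\ell_{\mathcal X}\le\ell_{\mathcal Y}$.

(d) By (1), $\Sigma\succeq s_kI$, and $\Sigma$ acts as $s_kI$ on $(L^{(k)})^\perp$. This proves the claims about $t_L$. It also gives $\Sigma^{-1}\succeq s_k^{-1}P_{(L^{(k)})^\perp}$, whose compression to $L_*$ is the angle bound.

By (a) and (b), $Z\preceq N\Sigma$ and $s_+\le t_{L^{(k)}}(\Sigma_+)\le Ns_k$. Therefore $\Sigma_+\preceq Z+s_+I\preceq2N\Sigma$, and $w_+\le2Nw$. ∎

Part (c) controls the growth of geometric means of weights. The next lemma passes to the smallest weight with an arbitrarily small loss in the rate. Its potential function selects a large gap in the sorted weights. Related uses of gaps to detect subspace structure appear in frame scaling algorithms [1, 2].

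**Lemma 4.2.** *Let $\mathcal Y$ consist of $n$ unit vectors. Fix $\tau\ge0$, $\Lambda\ge1$ and $0<b<\beta_{1+\tau}(\mathcal Y)$. Let $w_0,\dots,w_k$ be quadratic weight functions such that each ratio $r=w_i/w_{i+1}$ satisfies*
$$r\ge\frac1\Lambda,\qquad\sum_{x\in S}r(x)\le\tau+\sum_{x\in S}\ell_{\mathcal Y}(x)\quad\text{for all }S\subset\mathcal Y,\tag{6}$$
*where $\ell_{\mathcal Y}$ is computed from $w_i$. Then $\min w_k\ge c\,b^k\min w_0$, with $c=c(\mathcal Y,\tau,\Lambda,b)>0$.*

*Proof.* Let $E=\operatorname{span}\mathcal Y$. For $K>0$, set $\Gamma=e^{2K}/(\Lambda(1+\tau))$ and $\delta=n/(\mu\Gamma)$. Choose $K$ so large that
$$\delta<1\qquad\text{and}\qquad\delta\dim E\le\beta_{1+\tau}(\mathcal Y)/b-1.\tag{7}$$
Define
$$\Phi(w)=\min_{\emptyset\ne S\subset\mathcal Y}\Big(\frac1{|S|}\sum_{x\in S}\log w(x)-K|S|\Big).$$
Since $\log\min w-Kn\le\Phi(w)\le\log\min w$, it suffices to prove that $\Phi(w_+)\ge\Phi(w)+\log b$ at each step.

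Let $S$ attain the minimum for $w_+$, and put $H=\mathcal Y\setminus S$ and $V=\operatorname{span}H$. We claim that
$$S=\mathcal Y\setminus V\qquad\text{and}\qquad\sum_{x\in S}\ell_{\mathcal Y}(x)\le\dim E-\dim V+\delta\dim E.\tag{8}$$
Both statements are immediate if $H$ is empty, so assume that it is not.

The function
$$f(S')=\sum_{x\in S'}\log w_+(x)-K|S'|^2-|S'|\Phi(w_+)$$
is nonnegative on all subsets, including the empty set, and vanishes at $S$. For $x\in S$ and $y\in H$, it follows that
$$0\le f(S\cup\{y\})+f(S\setminus\{x\})-2f(S)=\log\frac{w_+(y)}{w_+(x)}-2K.$$
By (6), $1/\Lambda\le r\le1+\tau$. The old weights therefore satisfy $\max_Sw\le W/\Gamma$, where $W=\min_Hw$.

If $x\in\mathcal Y\cap V$, then (4) gives $w(x)\ge\mu W/n>W/\Gamma$, so $x\in H$. This proves the first statement in (8). Next, $B_H\succeq\mu WP_V$ and $\|B_S\|\le\delta\mu W$. Working in $E$, we get
$$\sum_{y\in H}\ell_{\mathcal Y}(y)\ge\operatorname{tr}\big(B_H(B_H+\delta\mu WI)^{-1}\big)\ge\frac{\dim V}{1+\delta},$$
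which proves the second statement.

Since $S$ is nonempty, $V\ne E$ and $\tau+\dim E-\dim V\ge1$. Combining (6), (8), (7) and (2) gives
$$\sum_{x\in S}r(x)\le\frac{\beta_{1+\tau}(\mathcal Y)}b\,(\tau+\dim E-\dim V)\le\frac{|S|}b.$$
By the AM–GM inequality, the mean of $\log r$ over $S$ is at most $-\log b$. Using $S$ as a candidate in the minimum defining $\Phi(w)$, we conclude that $\Phi(w)\le\Phi(w_+)-\log b$. ∎

#### 4.1.3 Proof of Part (a)

Scale the inliers to unit length. They lie on $L_*$, so Lemma 4.1(a,b) gives $t_{L_*}(\Sigma_+)\le n_0t_{L_*}(\Sigma)$. Hence
$$s_k\le t_{L_*}(\Sigma^{(k)})\le n_0^k\,\sigma_1(\Sigma^{(0)}).$$

By Lemma 4.1(c), $w_1\ge\sigma_D(\Sigma^{(0)})/(d+\rho)$ on the inliers. Also, $N\le2n_1$ because $n_0<\beta\le n_1$. By Lemma 4.1(c,d), we may apply Lemma 4.2 to $w_1,\dots,w_k$ with $\mathcal Y=\mathcal X_{\rm in}$, $\tau=\rho-1$ and $\Lambda=4n_1$. Together with (4), this yields
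$$a(\Sigma^{(k)})\le\frac{n_1}{\mu\min_{\mathcal X_{\rm in}}w_k}\le\frac{C}{b^k\,\sigma_D(\Sigma^{(0)})}.$$
Multiplying the two bounds and applying Lemma 4.1(d) proves part (a). ∎

#### 4.1.4 Reduction and Proof of Part (b)

Let $\mathcal Y$ consist of $n$ unit vectors spanning $L_*$. A *reduced trajectory* is a sequence of positive definite operators $A_0,A_1,\dots$ on $L_*$, where $A_{k+1}$ is obtained from
$$B_{k+1}=\sum_{x\in\mathcal Y}\frac{xx^\top}{x^\top A_k^{-1}x}$$
by dividing its smallest eigenvalue by $\rho$. If this eigenvalue is multiple, it is divided along one arbitrarily chosen eigenvector.

**Lemma 4.3.** *Let $\mathcal X$ consist of $\mathcal Y$ and $m$ copies of a unit vector $v\perp L_*$, and let $\Sigma^{(0)}=A_0\oplus\omega I_{L_*^\perp}$. Suppose that every reduced trajectory from $A_0$ satisfies $\sigma_d(B_k)<\omega m^k$ for all $k\ge1$. Then every STE trajectory leaves $L_*$ invariant, restricts on it to a reduced trajectory, and satisfies*
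$$\Sigma^{(k)}v=\omega m^kv,\qquad s_k=\sigma_d(A_k),\qquad v\in L^{(k)}\qquad(k\ge1).$$

*Proof.* By induction, $Z^{(k)}=B_k+\omega m^kvv^\top$. This matrix has rank $d+1$. Its smallest nonzero eigenvalue is $\sigma_d(B_k)$, and the corresponding eigenspace lies in $L_*$. Thus $u_{d+1}\in L_*$ and $s_k=\sigma_d(B_k)/\rho\le z_d$. The assertions now follow from (1). ∎

For $0\le j<d$, define the weighted geometric mean
$$\psi_j(A)=\Big(\sigma_d(A)^{\rho-1}\prod_{i=j+1}^d\sigma_i(A)\Big)^{1/(\rho-1+d-j)}.$$
Directly from this definition,
$$\sigma_d(A)\le\psi_j(A),\qquad\sigma_{j+1}(A)\le\psi_j(A)\Big(\frac{\psi_j(A)}{\sigma_d(A)}\Big)^{\rho-2+d-j}.\tag{9}$$
The following lemma is proved in Appendix A.

**Lemma 4.4.** *Let $\beta=\beta_\rho(\mathcal Y)$. The following bounds hold uniformly over the choices of eigenvectors.*

*(a) For $0<b<\beta$, we have $\sigma_d(A_k)\ge c\,b^k\sigma_d(A_0)$, with $c=c(\mathcal Y,\rho,b)>0$.*

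*(b) $\psi_0(A_{k+1})\le\frac n{d+\rho-1}\,\psi_0(A_k)$.*

*(c) There are $A_0$ and $C$ such that $\sigma_d(B_k)\le C\beta^k$ for all $k\ge1$.*

To prove Theorem 3.1(b), take $\mathcal Y=\mathcal X_{\rm in}$, and take $A_0$ and $C$ from Lemma 4.4(c). Lemma 4.3 applies with $m=n_0\ge\beta$ and any $\omega>C$. Every $L^{(k)}$ then contains $v\perp L_*$. ∎

### 4.2 Proof of Theorem 3.3

We replace $t_{L_*}$ by its minimum over a neighborhood of $L_*$ and derive a scalar linear recursion.

Scale each inlier so that $x=y+e$, where $y\in L_*$ is a unit vector, $e\perp L_*$ and $\|e\|\le\epsilon$. Put
$$m=n_0+h,\qquad n=n_1-h,\qquad\delta=\frac{2\epsilon}\eta,\qquad\xi=\frac{81\epsilon^2}{\eta^4}.$$
For $k\ge1$, let
$$t_k=\min\big\{t_L(\Sigma^{(k)}):\sin\angle(L,L_*)\le\delta\big\},$$
and let $\hat L_k$ attain this minimum. Let $S_k$ consist of $n$ inliers with the smallest weights $w_k$, let $G_k$ be the geometric mean of these weights, and set $\chi_k=t_k/G_k$.

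**First step: estimates at a single iterate.** We show that
$$w_k(x)\operatorname{dist}^2(x,\hat L_k)\le\xi G_k\quad\text{for }x\in S_k,\tag{10}$$
$$\sin^2\angle(L^{(k)},L_*)\le\max\big(\delta^2,\,4\chi_k/\eta^2\big).\tag{11}$$
Write $a=a(\Sigma^{(k)})$ and $s=s_k$. Let $v\in L_*$ be a unit leading eigenvector of $P_{L_*}(\Sigma^{(k)})^{-1}P_{L_*}$. The triangle inequality for the norm defined by $(\Sigma^{(k)})^{-1}$ gives, for every inlier,
$$\sqrt a\,|v^\top y|-\frac\epsilon{\sqrt s}\le w_k(x)^{-1/2}\le\sqrt a+\frac\epsilon{\sqrt s}.\tag{12}$$

Suppose first that $as\ge\delta^2$, so that $\epsilon/\sqrt s\le\eta\sqrt a/2$. By (12), all inliers have weight at least $4/(9a)$. By the spread assumption, at least $n$ of them have weight at most $4/(\eta^2a)$. Consequently,
$$G_k\le\max_{S_k}w_k\le\frac4{\eta^2a}\le\frac{9G_k}{\eta^2}.$$
Since $\operatorname{dist}(x,\hat L_k)\le\delta+\epsilon\le3\epsilon/\eta$, we obtain (10). Moreover, $as\le at_k\le4\chi_k/\eta^2$, so Lemma 4.1(d) gives (11).

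Suppose next that $as<\delta^2$. Lemma 4.1(d) shows that $\sin\angle(L^{(k)},L_*)<\delta$. This gives (11) and also $t_k=s$. By (12), $G_k\ge s/(\delta+\epsilon)^2$, and so $t_k\le9\epsilon^2G_k/\eta^2\le\xi G_k$. Now (10) follows from Lemma 4.1(a).

**Second step: the recursion.** Apply Lemma 4.1(b) with $L=\hat L_k$. Using (10) on $S_k$ and Lemma 4.1(a) on the other $m$ points, we get
$$t_{k+1}\le mt_k+n\xi G_k.$$
Let $r=w_k/w_{k+1}$ and $R=\sum_{x\in S_{k+1}}r(x)>0$. The geometric mean of $w_k$ over $S_{k+1}$ is at least $G_k$, so AM–GM gives $G_{k+1}\ge nG_k/R$. Therefore
$$\chi_{k+1}\le R\Big(\frac mn\chi_k+\xi\Big).\tag{13}$$

Now apply Lemma 4.1(b) with $L=\hat L_{k+1}$, and write $w_k=rw_{k+1}$. By Lemma 4.1(c), the sum of $r$ outside $S_{k+1}$ is at most $d+\rho-R$. Using (10) and Lemma 4.1(a) at iteration $k+1$ gives
$$t_{k+1}\le(d+\rho-R)\,t_{k+1}+R\,\xi G_{k+1}.$$
Equivalently, $R(\chi_{k+1}-\xi)\le(d+\rho-1)\chi_{k+1}$. Inserting (13) on the right and cancelling $R$ yields
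$$\chi_{k+1}\le\vartheta\chi_k+(d+\rho)\,\xi.\tag{14}$$

**Third step: the initial value.** Lemma 4.1(a,b) gives $t_1\le N\sigma_1(\Sigma^{(0)})$. The inliers satisfy $w_0\ge\sigma_D(\Sigma^{(0)})/2$, so Lemma 4.1(c) and AM–GM give $G_1\ge n\sigma_D(\Sigma^{(0)})/(2(d+\rho))$. Since $\vartheta<1$ implies $N\le2n$, we have $\chi_1\le4(d+\rho)\kappa$. Iterating (14),
$$\chi_k\le(d+\rho)\Big(4\kappa\,\vartheta^{k-1}+\frac\xi{1-\vartheta}\Big).$$
Substitution in (11) proves (3), because the last term of (3) is at least $\delta$. ∎

### 4.3 Proof of Theorem 3.4

Put $\lambda=N/(d+\rho)\ge2$ and $m=\lfloor\lambda\rfloor+1$. Then $\lambda<m\le n_0$ and $m+1\le2\lambda$.

**First step: a reference dataset.** Enlarge the inliers to a set $\mathcal Y$ of $N-m$ unit vectors in general position in $L_*$. Add a cluster $\mathcal C$ of $m$ copies of a unit vector $v\perp L_*$. Since $N-m\ge\lambda(d+\rho-1)-1\ge d+\rho-1$, we have
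$$\beta:=\beta_\rho(\mathcal Y)=\frac{N-m}{d+\rho-1}<\lambda<m.$$
Take $A_0=I$. By (9) and Lemma 4.4(b),
$$\sigma_d(B_k)\le\rho\,\beta^{k-1}\psi_0(A_1)\le\rho\,\beta^k.$$
For part (a), Lemma 4.3 therefore applies with $\omega=\rho$.

For part (b), choose a unit vector $u\in L_*$ parallel to no point of $\mathcal Y$. Contract $\mathcal Y$ in the direction $u$ and renormalize the points. This preserves general position and makes $u^\top B_1u$ arbitrarily small, while $\operatorname{tr}B_1=N-m$. We can thus arrange that $\rho\psi_0(A_1)\le1$. Lemma 4.3 then applies with $\omega=1$, that is, with $\Sigma^{(0)}=I$.

We prove the angle bound for all sufficiently small perturbations of the reference dataset and initialization. This suffices, since such perturbations can move the $n_0-m$ added points off $L_*$. We keep the names $\mathcal C$ and $\mathcal Y$ for the perturbed points, scaled to unit length.

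**Second step: an invariant region.** For $k\ge1$, define
$$\zeta_k=\frac{\max_{\mathcal C}w_k}{\max_{\mathcal Y}w_k},\qquad\Psi_k=s_k^\rho\prod_{i\le d}\sigma_i(\Sigma^{(k)}),\qquad\mathcal E_k=\Psi_k^{-\lambda}\prod_{x\in\mathcal X}w_k(x).$$
For $\gamma=1$, the quantity $-\log\mathcal E_k$ is proportional to Tyler's objective on spiked matrices, whose descent is known from [11].

By Lemma 4.1(c) and AM–GM, the product of the weights increases by a factor of at least $\lambda^N$ at each step. Since $\gamma\le1$, inequality (5) gives
$$N=\operatorname{tr}\big((\Sigma^{(k)})^{-1}Z^{(k+1)}\big)\ge\sum_{i\le d}\frac{\sigma_i(\Sigma^{(k+1)})}{\sigma_i(\Sigma^{(k)})}+\rho\,\frac{s_{k+1}}{s_k}.$$
Weighted AM–GM now yields $\Psi_{k+1}\le\lambda^{d+\rho}\Psi_k$. Hence $\mathcal E_k$ is nondecreasing.

We claim that, uniformly in a neighborhood of the reference dataset,
$$1\le\zeta_k\le T\quad\Longrightarrow\quad\mathcal E_k\le C_0T^m.\tag{15}$$
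Both $\zeta_k$ and $\mathcal E_k$ are scale invariant, so assume $s_k=1$ and write $\sigma_i=\sigma_i(\Sigma^{(k)})\ge1$. Let $w_{(i)}$ be the $i$th largest weight in $\mathcal Y$.

For $i\le d$, consider the heaviest point of $\mathcal C$ together with the $i$ heaviest points of $\mathcal Y$. All of them have weight at least $w_{(i)}$. The least eigenvalue of their Gram matrix is bounded away from zero throughout a small neighborhood. Summing the first inequality of Lemma 4.1(a) over these points gives $w_{(i)}\le C\sigma_{i+1}$.

Since $\sigma_{d+1}=1$, we have $w_{(i)}\le C$ for all $i\ge d$. Each cluster weight is at most $Tw_{(1)}\le CT\sigma_2$. Thus
$$\prod_xw_k(x)\le C_0T^m\sigma_2^m\prod_{i=2}^d\sigma_i\le C_0T^m\prod_{i=1}^d\sigma_i^\lambda.$$
The last inequality uses $m+1\le2\lambda$ when $d\ge2$, and $\sigma_2=1$ when $d=1$. This proves (15).

By Lemma 4.1(c,d), $\zeta_{k+1}\ge\zeta_k/(2N(d+\rho))$. Fix $T\ge2N(d+\rho)$, and suppose that
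$$\zeta_k>T\qquad\text{and}\qquad\mathcal E_k>C_0T^m.\tag{16}$$
Then $\zeta_{k+1}>1$ and $\mathcal E_{k+1}>C_0T^m$, so (15) forces $\zeta_{k+1}>T$. Hence (16) persists at all later iterations.

Under (16), the matrix $Z^{(k+1)}/\sum_{\mathcal C}w_k$ is within $N/T$ of a convex combination of the matrices $xx^\top$, $x\in\mathcal C$. We take $T$ large and the neighborhood small, so that its leading eigenvector makes an angle of at least $\varphi$ with $L_*$. Then (16) implies $\angle(L^{(k+1)},L_*)\ge\varphi$.

**Third step: entering the region.** Consider the reference dataset. The cluster weights equal $\omega m^k$. By (9) and Lemma 4.4(a,b), $\sigma_1(A_k)=O(b^k)$ for every $b>\beta$. Since the weights in $\mathcal Y$ are at most $\sigma_1(A_k)$, we have $\zeta_k\to\infty$. Furthermore,
$$\Psi_k=\omega m^k\,\psi_0(A_k)^{d+\rho-1}\le\omega\,(m\beta^{d+\rho-1})^k.$$
Because $m+(d+\rho-1)\beta=N$ and $m\ne\beta$, strict AM–GM gives $m\beta^{d+\rho-1}<\lambda^{d+\rho}$. Therefore $\mathcal E_k\to\infty$.

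These estimates are uniform over the choices of eigenvectors. Hence there is an index $k_0$ at which every reference trajectory satisfies (16). By Lemma 4.3, all its angles equal $\pi/2$.

Every sufficiently small perturbation then satisfies (16) at $k_0$ and has angles at least $\varphi$ for $1\le k\le k_0$. Otherwise, take a sequence of counterexamples tending to the reference data. Pass to a subsequence along which the eigenbases used in the first $k_0$ steps converge. The limit is the beginning of a reference trajectory, which contradicts the preceding paragraph. The second step covers all $k>k_0$. ∎

## 5. Conclusion

STE recovers $L_*$ for all outliers and all initializations exactly when $n_0<\beta_\rho(\mathcal X_{\rm in})$. For inliers in general position, almost the same condition gives stability to noise at every iteration. The parameter $\rho=(D-d)/\gamma$ that widens the range of the local theory also narrows the global one, and taking $\rho=1$ removes the dependence on the ambient dimension.

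The examples in Theorem 3.4(b) have poorly conditioned inliers. We do not know the exact tolerance of the default initialization for well-conditioned inliers. We have also not determined the optimal dependence on $\eta$ and $\rho$ in (3).

## Appendix A. Proof of Lemma 4.4

Write $w_k(x)=1/(x^\top A_k^{-1}x)$. Since $A_{k+1}\preceq B_{k+1}\preceq nA_k$, we have $w_{k+1}\le nw_k$. If $u_d$ is the eigenvector of $B_{k+1}$ used in the step, then
$$\frac{w_k(x)}{w_{k+1}(x)}=\ell_{\mathcal Y}(x)+(\rho-1)\,\frac{w_k(x)(u_d^\top x)^2}{\sigma_d(B_{k+1})}.\tag{17}$$

**Part (a).** The last terms in (17) sum to $\rho-1$ over $\mathcal Y$. Hence Lemma 4.2 applies with $\tau=\rho-1$ and $\Lambda=n$. The claim follows from $w_0\ge\sigma_d(A_0)$ and (4).

**Part (b).** Now let $u_1,\dots,u_d$ be an ordered orthonormal eigenbasis of $A_k$. We apply weighted AM–GM, and then (5) to $B_{k+1}$ and $\sum_{i>j}u_iu_i^\top/\sigma_i(A_k)$. This gives
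$$(\rho-1+d-j)\,\frac{\psi_j(A_{k+1})}{\psi_j(A_k)}\le\sum_{i>j}\frac{\sigma_i(B_{k+1})}{\sigma_i(A_k)}\le\sum_{x\in\mathcal Y}\sum_{i>j}\frac{w_k(x)(u_i^\top x)^2}{\sigma_i(A_k)}.\tag{18}$$
Each point $x$ contributes at most one to the right side. The case $j=0$ proves (b).

**Part (c).** Let $V$ be a minimizer in (2) of least dimension $j$. If $j=0$, the claim follows from (b), since $\sigma_d(B_k)\le\rho\psi_0(A_k)$.

Assume $j\ge1$, and put $H=\mathcal Y\cap V$ and $S=\mathcal Y\setminus V$. We will keep the weights in $H$ so large that the contributions of $H$ to (18) are summable over $k$.

For $V'\subsetneq V$, the minimality of $j$ gives
$$|H\setminus V'|=|\mathcal Y\setminus V'|-|S|>\beta\,(j-\dim V').$$
Thus $H$ spans $V$ and $\beta_1(H)>\beta$. Choose $\tau>0$ and $b_1$ with $\beta<b_1<\beta_{1+\tau}(H)$. Then choose $b_0<\beta$ so close to $\beta$ that
$$b_2:=\beta\,(\beta/b_0)^{\rho-2+d-j}<b_1.$$

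Take $A_0=I+(M-1)P_V$ with $M\ge1$, and put $g_k=\max_Sw_k/\min_Hw_k$. Below, the positive constants $c,C$ may change from line to line. They do not depend on $M$, on the iteration, or on the choices of eigenvectors.

*The contribution of $H$.* For $l\ge1$, write $B_l=B_H+B_S$, using the weights $w_{l-1}$. Let $u$ be a unit eigenvector of $B_l$ with eigenvalue $z=\sigma_i(B_l)$, where $i>j$. Since $B_H$ has rank $j$, Weyl's inequality gives $z\le\|B_S\|$. Also, $\|B_Su\|^2\le\|B_S\|\,u^\top B_Su\le z\|B_S\|$. Therefore
$$\|B_Hu\|^2=\|zu-B_Su\|^2\le4z\|B_S\|.$$
We have $u^\top B_Hu\le\|B_Hu\|^2/\sigma_j(B_H)$, where $\sigma_j(B_H)\ge\mu\min_Hw_{l-1}$. Since $\|B_S\|\le n\max_Sw_{l-1}$, it follows that
$$\sum_{x\in H}\frac{w_{l-1}(x)(u^\top x)^2}{\sigma_i(B_l)}\le Cg_{l-1}.\tag{19}$$

The operators $A_l$ and $B_l$ share an ordered eigenbasis. Moreover, $\sigma_i(A_l)\ge\sigma_i(B_l)/\rho$ and $w_l\le nw_{l-1}$. At iteration $l$, the set $H$ therefore contributes at most $Cg_{l-1}$ to (18), while $S$ contributes at most $|S|=\beta(\rho-1+d-j)$. At iteration zero, $H$ contributes nothing and $\psi_j(A_0)=1$. Hence
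$$\psi_j(A_{k+1})\le\beta^{k+1}\prod_{l=0}^{k-1}(1+Cg_l),\qquad k\ge0.\tag{20}$$

*Induction on the gap.* We show that, for all sufficiently large $M$,
$$g_k\le M^{-1/2}(b_2/b_1)^k,\qquad k\ge0.\tag{21}$$
This holds for $k=0$, because $w_0=M$ on $H$ and $w_0(x)\le\operatorname{dist}(x,V)^{-2}$ on $S$.

Assume (21) for the indices $0,\dots,k-1$. Then (20) gives $\psi_j(A_{k+1})\le C\beta^{k+1}$. Part (a) gives $\sigma_d(A_{k+1})\ge cb_0^{k+1}$. By (9),
$$\sigma_{j+1}(B_{k+1})\le\rho\,\sigma_{j+1}(A_{k+1})\le Cb_2^k.\tag{22}$$

For large $M$, (19) shows that the last terms in (17) sum to at most $\tau$ over $H$ in each of the first $k$ steps. Since $\ell_{\mathcal Y}\le\ell_H$ on $H$, Lemma 4.2 applies to $H$ and gives
$$\min_Hw_k\ge cMb_1^k.\tag{23}$$

The set $H$ together with any one point of $S$ spans $j+1$ dimensions. Consequently,
$$\sigma_{j+1}(B_{k+1})\ge\mu\min\Big(\min_Hw_k,\ \max_Sw_k\Big).$$
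For large $M$, (22) and (23) force the second entry to be the smaller one. Thus $\max_Sw_k\le Cb_2^k$ and $g_k\le CM^{-1}(b_2/b_1)^k$. This proves (21), since none of the lower bounds imposed on $M$ depends on $k$.

Finally, (9), (20) and (21) give $\sigma_d(B_k)\le\rho\,\psi_j(A_k)\le C\beta^k$ for all $k\ge1$. ∎

## References

[1] D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. *SODA*, 2024.

[2] I. Diakonikolas, C. Tzamos and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.

[3] L. Dümbgen and D. E. Tyler. On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* 32, 2005.

[4] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B, 1965.

[5] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

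[6] G. Lerman, K. Li, T. Maunu and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.

[7] G. Lerman and T. Zhang. Theoretical guarantees for the subspace-constrained Tyler's estimator. arXiv:2403.18658.

[8] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

[9] A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[10] T. Maunu and G. Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275.

[11] Y. Sun, P. Babu and D. P. Palomar. Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions. arXiv:1506.05215.

[12] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.

[13] D. E. Tyler. Breakdown properties of the M-estimators of multivariate scatter. Technical report, Rutgers University, 1986. arXiv:1406.4904.

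[14] F. Yu, T. Zhang and G. Lerman. A subspace-constrained Tyler's estimator and its applications to structure from motion. *CVPR*, 2024. arXiv:2404.11590.

[15] T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Information and Inference* 5, 2016.
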